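# The Limits of Learning from Acceptance: Noise Tails and Minimax Regret in the Game of Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated game of coding, a data collector (DC) tunes an acceptance threshold against a myopic adversary whose utility it does not know. Akbari Nodehi, Moradi, and Maddah-Ali obtained regret $\tilde O(T^{(d+1)/(d+2)})$ from accept/reject feedback, where $d$ is the zooming dimension. They assume that the DC's utility is $\ell$-Lipschitz in the acceptance probability along the error–acceptance curve.

We remove this assumption and determine the minimax regret of accept/reject policies up to a factor $O((\ln T)^{2/3})$. The setting is the two-node game with the averaging estimator, in any dimension $N$, with any spherically symmetric honest-noise density that is positive inside a ball and zero outside. The DC's utility is Lipschitz in error and acceptance, and decreases at least linearly in the error. The lower bounds require the Lipschitz and zooming constants of the instance class to exceed explicit values.

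The answer is a formula in the quantiles of the honest noise. For uniform noise, the known exponent is optimal for $N\le3$. It becomes $(d+3)/(d+5)$ for $N=4$, and $(N-1)/(N+1)$ for $N\ge5$, regardless of $d$. Exponents above the known one arise from adversaries that are increasingly averse to rejection. When the original assumption holds, we reduce the dependence on $\ell$, for a fixed DC utility, from $\ell^{2/(d+2)}$ to the optimal $\ell^{1/(d+2)}$.

## I. Introduction

Redundancy protects an outsourced computation only if enough workers are honest, and a permissionless platform cannot certify that they are. It can, however, withhold payment for inconsistent reports. The game of coding [1] studies what this incentive achieves. A DC announces how far apart two reports may be, and an adversary controlling one report balances the error it causes against the risk of rejection. The framework now covers vector-valued computations [2] and attacks that depend on the computed value [3].

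If the adversary's utility is unknown, the threshold must be learned. This problem was introduced in [4], and its cumulative regret was studied in [5]. Both works use the fact that a rational adversary operates on a known curve relating error to acceptance probability. Counting accepted rounds therefore reveals the error indirectly. Assumption A3 of [5] requires the resulting map from acceptance probability to utility to be $\ell$-Lipschitz. Under it, [5] proves regret $O\big((C_z\ell^2\ln^2T)^{1/(d+2)}T^{(d+1)/(d+2)}\big)$ for $\ell\ge1$, where $C_z$ is the zooming constant.

Assumption A3 restricts the honest noise severely. If that noise rarely approaches its bound, the adversary can add considerable error while causing very few rejections. For the DC utilities considered here, A3 fails for every bounded noise density in dimension $N\ge2$. We ask what can be learned from acceptance in these cases, and whether the bound of [5] is optimal when A3 holds.

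For Lipschitz bandits with observed rewards, zooming and its lower bounds are well understood [6]–[9]. We borrow the zooming scheme of [6] and the tent-shaped alternatives of [7], [8]. We measure statistical difficulty in Hellinger distance, following [10], and we construct adversaries in the spirit of revealed preference [11]. The additional difficulty in the game of coding is that thresholds differ greatly in how hard they are to evaluate. A threshold that is both hard and nearly optimal must lie close to one of two locations. The regret depends on how many such thresholds fit there.

We make three contributions, under the assumptions of Sections II and IV. First, we characterize the minimax regret with constants that depend on neither the noise law nor the dimension. Second, we derive two phase transitions for uniform noise, at $N=3$ and $N=5$ when $d<1$, and linear regret when $N\ge8\ln T$. Third, we find the optimal dependence on $\ell$ under A3. The same upper bound holds without A3 if the DC knows a bound on the price that the adversary puts on rejection.

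Two restrictions apply throughout. The DC learns only from the acceptance bit, as the algorithms of [4], [5] do, so our lower bounds do not cover policies that inspect the reported values. The DC also averages accepted reports, as in [2]. In the scalar case, this gives the limit of the MMSE curve as the prior widens, which is the approximation adopted in [4, Eq. (6)]. We do not treat the MMSE curve for a prior of finite width.

Sections II and III describe the model and the error–acceptance curve. Section IV states the results, Sections V and VI prove them, and the Appendix works out examples.

## II. Problem Formulation

The ground truth is $\mathbf u\in\mathbb R^N$. The honest node reports $\mathbf u+\mathbf n_h$ and the adversary reports $\mathbf u+\mathbf n_a$, where $\mathbf u,\mathbf n_h,\mathbf n_a$ are independent. We normalize the honest-noise bound to $\Delta=1$. The law of $\mathbf n_h$ is known and *admissible*: it has a spherically symmetric density that is positive on the open unit ball and zero outside. The adversary chooses any law $g$ for $\mathbf n_a$, with atoms allowed as in [3].

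The DC chooses $\eta\in\Lambda=[\eta_{\min},\eta_{\max}]$, where $2\le\eta_{\min}<\eta_{\max}$. It accepts on the event $\mathcal A_\eta=\{\|\mathbf n_a-\mathbf n_h\|\le\eta\}$ and then outputs the average of the reports. Thus
$$
\mathsf{PA}=\Pr(\mathcal A_\eta),\qquad 
\mathsf{MSE}=\tfrac14\,\mathbb E\big[\|\mathbf n_a+\mathbf n_h\|^2\mid\mathcal A_\eta\big].
$$
If $\mathsf{PA}=0$, we set $\mathsf{MSE}=(\eta+2)^2/4$, the supremum of the possible errors.

The players' utilities are $\mathsf Q_{\mathsf{DC}}(\mathsf{MSE},\mathsf{PA})$ and $\mathsf Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$. The function $\mathsf Q_{\mathsf{AD}}:\mathbb R\times[0,1]\to\mathbb R$ is strictly increasing in both arguments and unknown to the DC. In each round, the adversary best responds to the current threshold and breaks ties against the DC. We consider adversaries for which such responses exist, and we fix one response for each $\eta$. Let $\alpha(\eta)$ and $\mathsf U(\eta)$ be the resulting acceptance probability and DC utility.

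A policy $\pi$ chooses $\eta_t$, possibly at random, from the earlier thresholds and acceptance bits. With $\mathsf U^*=\sup_\Lambda\mathsf U$ and $\Gamma(\eta)=\mathsf U^*-\mathsf U(\eta)$, its regret is
$$
\mathsf{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\Gamma(\eta_t).
$$

## III. Preliminaries

We recall the error–acceptance curve of [1] and [2, Theorem 2], with a derivation that applies to every admissible noise.

Write $\mathbf n_h=(w,\mathbf w_\perp)$, where $w$ is the first coordinate, and let $\sigma^2=\mathbb E\|\mathbf n_h\|^2$. By symmetry, we may take $\mathbf n_a=z\mathbf e_1$ with $z\ge0$ random. Moving $z$ to the nearest point of $[\eta-1,\eta+1]$ preserves acceptance and does not reduce the expected error. We therefore write $z=\eta-1+x$, with *overshoot* $x\in[0,2]$.

The reports are accepted exactly when $x\le S$, where
$$
S=1+w-\frac{\|\mathbf w_\perp\|^2}{\eta+\sqrt{\eta^2-\|\mathbf w_\perp\|^2}}.
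$$
The denominator is at least $3$, and $\|\mathbf w_\perp\|^2\le1-w^2\le2(1\pm w)$. Hence
$$
\tfrac13(1+w)\le S\le1+w,\qquad 2-S\le2(1-w).\tag{1}
$$

Spheres have probability zero, and $S$ is a continuous function of $\mathbf n_h$ that equals $1+w$ on the axis. So the acceptance probability decreases continuously and strictly from $1$ to $0$ as $x$ runs over $[0,2]$. Let $z_\eta(p)$ be the radius accepted with probability $p$, and put
$$
h_\eta(p)=\tfrac14\mathbb E\big[\|z_\eta(p)\mathbf e_1+\mathbf n_h\|^2;\mathcal A_\eta\big].
$$
This function and its upper concave envelope $H_\eta(p)$ are jointly continuous in $(\eta,p)$.

Mixing radii averages the points $(p,h_\eta(p))$. The largest MSE at acceptance probability $\alpha$ is therefore attained, and equals
$$
c_\eta(\alpha)=H_\eta(\alpha)/\alpha\quad(\alpha>0),\qquad c_\eta(0)=(\eta+2)^2/4.
$$
Since $H_\eta(0)=0$, concavity makes $c_\eta$ nonincreasing. Also, $c_\eta(1)=((\eta-1)^2+\sigma^2)/4$. Every best response lies on this curve, so
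$$
\mathsf U(\eta)=F_\eta(\alpha(\eta)),\qquad F_\eta(\alpha)\triangleq\mathsf Q_{\mathsf{DC}}(c_\eta(\alpha),\alpha).
$$

We also use the angle $\theta(\alpha)=\arcsin\sqrt\alpha$. Bernoulli laws with means $\alpha,\alpha'$ have Hellinger affinity $\cos(\theta(\alpha)-\theta(\alpha'))$. Their relative entropy is at least $-2$ times the logarithm of this affinity, and hence at least $(\theta(\alpha)-\theta(\alpha'))^2$. For the mean $\hat\alpha$ of $n$ independent samples, Chernoff's bound gives
$$
\Pr\big(|\theta(\hat\alpha)-\theta(\alpha)|>y\big)\le2e^{-ny^2}.\tag{2}
$$

## IV. Main Results

We follow the numbering of [5]. We strengthen A1, use the scaled absolute-value metric in A2 and A4, and omit A3.

**A1′.** On $[0,(\eta_{\max}+2)^2/4]\times[0,1]$, the function $\mathsf Q_{\mathsf{DC}}$ takes values in $[0,1]$. For some $B\ge1$ and all $m\le m'$, $\alpha\le\alpha'$,
$$
\frac{m'-m}{B}\le\mathsf Q_{\mathsf{DC}}(m,\alpha)-\mathsf Q_{\mathsf{DC}}(m',\alpha)\le B(m'-m),
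$$
$$
0\le\mathsf Q_{\mathsf{DC}}(m,\alpha')-\mathsf Q_{\mathsf{DC}}(m,\alpha)\le B(\alpha'-\alpha).
$$
The DC utility in the experiments of [5] satisfies this after normalization.

**A2.** $|\mathsf U(\eta)-\mathsf U(\eta')|\le\mathcal D(\eta,\eta')\triangleq\min\{1,L|\eta-\eta'|\}$.

**A4.** For each $\gamma\in(0,1]$, at most $C_z\gamma^{-d}$ sets of $\mathcal D$-diameter at most $\gamma/8$ suffice to cover $\Lambda_\gamma=\{\eta:\gamma/2<\Gamma(\eta)\le\gamma\}$.

Fix $d\in[0,1]$, which is the full range for this metric. Fix also $L\ge B\eta_{\max}$ and $C_z\ge600BL$. Only the lower bounds need these two inequalities. Define
$$
\mathsf{Reg}^*_T=\inf_\pi\ \sup_{\mathsf Q_{\mathsf{AD}}:\ \text{A2 and A4 hold}}\mathsf{Reg}_T(\pi).
$$
Throughout, $C$ is a positive constant that may change between occurrences and depends only on $\eta_{\min},\eta_{\max},B,L,C_z$.

The noise enters through its quantile function $\phi:[0,1]\to[0,2]$, defined by $\Pr(1+w\le\phi(r))=r$. Note that $\phi(1/2)=1$. For $T\ge2$, let
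$$
\varepsilon_T=\max_{1/T\le r\le1/2}\ \min\left\{\left(\frac{\phi(r)^3}{rT}\right)^{1/3},\ \left(\frac{\phi(r)^2}{rT}\right)^{1/(d+2)}\right\}.\tag{3}
$$
Clearly $\varepsilon_T\le1$. Taking $r=1/2$ and $r=1/T$ gives
$$
\varepsilon_T\ge\max\{T^{-1/(d+2)},\ \phi(1/T)\}.\tag{4}
$$

Our policy is a zooming algorithm whose radii are images, under $F_\eta$, of confidence intervals for the angle.

**Algorithm 1.** The inputs are $T$, $L$, and the maps $F_\eta$. Set $\lambda=3\ln T$ and start with no active thresholds. In each round:

1. If some $\eta$ satisfies $\mathcal D(\eta,v)>\rho(v)$ for all active $v$, activate one such $\eta$, with $\overline{\mathsf U}(\eta)=\rho(\eta)=1$.
2. Play an active $v$ that maximizes $\overline{\mathsf U}(v)+\rho(v)$.
3. If $v$ has now been played $n$ times with acceptance frequency $\hat\alpha$, let $\mathcal I=\{\alpha\in[0,1]:|\theta(\alpha)-\theta(\hat\alpha)|\le\sqrt{\lambda/n}\}$.
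4. Set $\overline{\mathsf U}(v)=\max_{\mathcal I}F_v$ and $W_n(v)=\max_{\mathcal I}F_v-\min_{\mathcal I}F_v$. Replace $\rho(v)$ by $\max\{W_n(v),\rho(v)/2\}$.

**Theorem 1.** *Assume A1′. For every $N\ge1$, every admissible noise, and every $T\ge2$,*
$$
C^{-1}\,T\varepsilon_T\ \le\ \mathsf{Reg}^*_T\ \le\ C\,T\varepsilon_T(\ln T)^{2/3}.
$$
*Algorithm 1 attains the upper bound. The lower bound holds even if $\mathsf Q_{\mathsf{AD}}$ is required to be continuous.*

**Corollary 1.** *In the setting of Theorem 1, fix a noise with $\phi(r)\asymp r^{1/k}$. Then $\mathsf{Reg}^*_T=\tilde\Theta(T^{1-1/\kappa})$, where*
$$
\kappa=\begin{cases}d+2,&k\le2,\\ k+(3-k)d,&2\le k\le3,\\ k,&k\ge3.\end{cases}
$$

Uniform noise on the ball, which is the model of [2], has $k=(N+1)/2$. For fixed $N$, the rates are as follows.

| Dimension | Minimax regret, up to logarithms |
|---|---|
| $N\le3$ | $T^{(d+1)/(d+2)}$ |
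| $N=4$ | $T^{(d+3)/(d+5)}$ |
| $N\ge5$ | $T^{(N-1)/(N+1)}$ |

Thus the exponent of [5] survives the failure of A3 in dimensions two and three. For $d<1$, it is unattainable in every higher dimension.

Our second theorem returns to A3, which states that each $F_\eta$ is $\ell$-Lipschitz. It also offers an alternative assumption. Say that the adversary has *exchange rate at most $\ell$* if
$$
\mathsf Q_{\mathsf{AD}}(m+\ell\delta,\alpha-\delta)\ge\mathsf Q_{\mathsf{AD}}(m,\alpha)\qquad\text{for all }m\text{ and }0\le\delta\le\alpha\le1.
$$

**Theorem 2.** *Assume A1′, A2, and A4, and let $\ell\ge1$ and $T\ge2$.*

*(a) Suppose that A3 holds with constant $\ell$, or that the DC knows the exchange rate to be at most $\ell$. Then, in any dimension and for admissible noise, the DC can guarantee regret at most $C(\ell\ln T)^{1/(d+2)}T^{(d+1)/(d+2)}$.*

*(b) For each $\ell\ge C$, some admissible scalar noise satisfies A3 with constant $\ell$ and has the following property. For $T\ge\ell$, every policy has regret at least $C^{-1}\ell^{1/(d+2)}T^{(d+1)/(d+2)}$ against some adversary that satisfies A2 and A4 and has exchange rate at most $\ell$.*

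Part (a) shows that the larger exponents in Corollary 1 require adversaries whose exchange rate grows with $T$.

## V. Proof of Theorem 1

We first relate the curve $c_\eta$ to $\phi$, and then prove the two bounds.

### A. The Curve and the Noise Quantiles

**Lemma 1.** *The function $c_\eta(\alpha)$ is continuous on $\Lambda\times[0,1]$ and strictly decreasing in $\alpha$. For $\eta<\eta'$ and $0<r\le1/2$,*
$$c_{\eta'}(\alpha)\ge c_\eta(\alpha)+(\eta'-\eta)/2,\tag{5}$$
$$c_\eta(1-r)\ge c_\eta(1)+\phi(r)/12,\tag{6}$$
$$c_\eta(0)-c_\eta(r)\le2(\eta+2)\phi(r).\tag{7}$$

*Proof.* For (5), fix $p>0$, and let $z=z_\eta(p)$, $z'=z_{\eta'}(p)$, and $\delta=\eta'-\eta$. The ball of radius $\eta'$ about $(z+\delta)\mathbf e_1$ contains the ball of radius $\eta$ about $z\mathbf e_1$. Hence $z'\ge z+\delta$.

Let $a=\mathbb E[w;\mathcal A_\eta]$ and $b=\mathbb E[\|\mathbf n_h\|^2;\mathcal A_\eta]$ at radius $z$, and define $a',b'$ likewise for $(\eta',z')$. Reflecting an accepted point with $w<0$ gives an accepted point, so $a\ge0$. The first acceptance event is a superlevel set of $2zw-\|\mathbf n_h\|^2$, so it maximizes the integral of this function among events of probability $p$. Applying this to both events gives
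$$
2z(a'-a)\le b'-b\le2z'(a'-a).
$$
Therefore $a'\ge a$ and $b'\ge b$. Since $4h_\eta(p)=z^2p+2za+b$ and $z\ge1$, we get $h_{\eta'}(p)\ge h_\eta(p)+\delta p/2$. Taking envelopes proves (5) for $\alpha>0$. The case $\alpha=0$ is immediate.

For (6), use the overshoot $x=\phi(r)/6$. By (1), rejection implies $1+w<\phi(r)/2\le1/2$. So rejection has probability at most $r$, and on that event $\|z\mathbf e_1+\mathbf n_h\|^2\le z^2-z+1\le z^2$. The unconditional mean of this squared norm is $z^2+\sigma^2$, so its mean given acceptance is at least as large. Hence $c_\eta(1-r)\ge(z^2+\sigma^2)/4\ge c_\eta(1)+x/2$.

For (7), use $x=2-2\phi(r)$. By (1), acceptance holds whenever $1-w\le\phi(r)$, an event of probability $r$. Acceptance also forces $w\ge x-1$, and so $z+w\ge\eta+2-4\phi(r)\ge0$. Thus $c_\eta(r)\ge(\eta+2-4\phi(r))^2/4$, which gives (7).

Continuity follows from that of $H$, together with (7) at $\alpha=0$. Suppose $c_\eta(\alpha)=c_\eta(\alpha')$ with $\alpha<\alpha'$. Concavity then makes $H_\eta$ linear on $[0,\alpha']$, so $c_\eta(\alpha')=c_\eta(0)$. This is impossible, because accepted squared errors are almost surely below $(\eta+2)^2/4$. ∎

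By A1′, $F_\eta(\alpha)$ is therefore continuous and strictly increasing in $\alpha$, and
$$
F_\eta(\alpha)-F_{\eta'}(\alpha)\ge\frac{\eta'-\eta}{2B},\qquad F_\eta(1)-F_\eta(1-r)\ge\frac{\phi(r)}{12B}.\tag{8}
$$

Call $\psi:[0,\infty)\to[0,\infty)$ a *majorant* if it is concave, nondecreasing, and at least $\phi$ on $[0,1/2]$.

**Lemma 2.** *Let $\psi$ be a majorant. Let $\iota\in\{0,1\}$ be an endpoint nearest to $\alpha$, and put $r=|\alpha-\iota|$. Then*
$$
|c_\eta(\alpha)-c_\eta(\iota)|\le C\psi(r),\qquad |c_\eta'(\alpha)|\le C\psi(r)/r\quad\text{for almost every }\alpha.
$$
*The same bounds hold for $F_\eta$. Both functions are locally Lipschitz on $(0,1)$.*

*Proof.* Local Lipschitz continuity follows from concavity of $H_\eta$. Since $\psi(1/2)\ge1$, we have $\psi(r)\ge2r$ on $[0,1/2]$ and $\phi\le2\psi$ on $[0,1]$. We drop the subscript $\eta$.

Let $\alpha=1-r$. By (1), the overshoot $x$ is rejected with probability $q(x)\ge\phi^{-1}(x)$, so $x\le2\psi(q(x))$. For a mixture with rejection probability $r$, Jensen's inequality gives $\mathbb Ex\le2\psi(r)$. Since $z^2\le(\eta-1)^2+2\eta x$,
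$$
H(1-r)\le\tfrac14(\mathbb Ez^2+\sigma^2)\le H(1)+\eta\psi(r).
$$
The first bound follows from $c(1-r)=H(1-r)+rc(1-r)$. Concavity gives $H'(1-r)\ge-\eta\psi(r)/r$, and the second bound follows from $-c'=(c-H')/\alpha$.

Now let $\alpha=r$. The first bound follows from (7). Concavity gives $H'(r)\ge(H(2r)-H(r))/r=2c(2r)-c(r)$, so
$$
-c'(r)\le2\,\big(c(0)-c(2r)\big)/r.
$$
For $r\le1/4$, apply (7) and $\psi(2r)\le2\psi(r)$. For $r>1/4$, use $\psi(r)\ge1/2$.

The bounds for $F_\eta$ follow from A1′ and $r\le\psi(r)$. ∎

### B. The Lower Bound

Hard instances must be generated by a single adversary utility. The next lemma supplies one.

**Lemma 3.** *For every continuous $a:\Lambda\to(0,1]$, there is a continuous, strictly increasing $\mathsf Q_{\mathsf{AD}}$ whose best responses to each $\eta$ exist and all have acceptance probability $a(\eta)$.*

*Proof.* Let $\Pi$ be the projection onto $\Lambda$. Extend $a$ and $c$ to all $v\in\mathbb R$ by $a(v)=a(\Pi v)$ and $c_v=c_{\Pi v}+v-\Pi v$. Let $\tau(m,\alpha)$ be the unique $v$ with $c_v(\alpha)=m$. By Lemma 1, $\tau$ is continuous and strictly increasing in both arguments. Define
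$$
R(m,\alpha)=\max\{v-|\beta-a(v)|:\ 0\le\beta\le\alpha,\ v\le\tau(m,\beta)\},\qquad \mathsf Q_{\mathsf{AD}}=\tau+R.\tag{9}
$$
The feasible set grows with $m$ and $\alpha$, so $R$ is nondecreasing. It suffices to maximize over $\beta=s_1\alpha$ and $v=\tau(m,\beta)-s_2$ with $(s_1,s_2)\in[0,1]^2$. Hence the maximum is attained and $R$ is continuous.

Every pair $(m,\alpha)$ achievable at $\eta$ satisfies $R\le\tau\le\eta$, so $\mathsf Q_{\mathsf{AD}}\le2\eta$. Equality requires a maximizer in (9) with $v=\tau(m,\beta)=\tau(m,\alpha)=\eta$ and $\beta=a(\eta)$. This happens exactly at $(m,\alpha)=(c_\eta(a(\eta)),a(\eta))$, which is achievable. ∎

*Parameters.* Let $r$ attain (3), and write $s=\phi(r)$ and $\varepsilon=\varepsilon_T$. Then $\varepsilon\le s\le1$ and
$$
\xi\triangleq rT\varepsilon^2/s^2\le\min\{s/\varepsilon,\ \varepsilon^{-d}\}.
$$
Put $K=16\lceil\xi\rceil$, and let $J$ be the least multiple of $K$ that is at least $32s/\varepsilon$. Both $s/\varepsilon$ and $\varepsilon^{-d}$ are at least one, so
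$$
16\le K\le32\varepsilon^{-d},\qquad J\le64s/\varepsilon,\qquad KJ^2\ge2^{14}rT.\tag{10}
$$
Let $\omega=\min\{\eta_{\max}-\eta_{\min},1/(36BL)\}$ and $\delta=\omega s/J$. Then $\omega\varepsilon/64\le\delta\le\varepsilon$.

*Finding hard thresholds.* Put $V(\eta)=F_\eta(1)$. This function decreases at a rate between $1/(2B)$ and $L$. Consider the strip
$$
\mathcal W=\{(\eta,u):\eta\in\Lambda,\ V(\eta)-s/(12B)\le u\le V(\eta)\}.
$$
By (8), each point of $\mathcal W$ determines a unique $a(\eta,u)\in[1-r,1]$ with $F_\eta(a(\eta,u))=u$. The function $a$ is continuous and nondecreasing in both arguments. So is $y=\theta(a)$, whose values lie in an interval of length $\arcsin\sqrt r\le2\sqrt r$.

For $0\le i,j\le J$, set $v_j=\eta_{\min}+j\delta$ and $u_i=V(v_J)-\omega s+i\delta$. Since $(L+2)\omega\le1/(12B)$, the rectangle $[v_0,v_J]\times[u_0-\omega s,u_J]$ lies in $\mathcal W$.

On the cell $[v_j,v_{j+1}]\times[u_i,u_{i+1}]$, the oscillation of $y$ is $y(v_{j+1},u_{i+1})-y(v_j,u_i)$. These differences telescope along each of the $2J-1$ diagonals. Their average over all $J^2$ cells is thus at most $4\sqrt r/J$.

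Split each row into blocks of $K$ consecutive cells. Some block has average oscillation at most $4\sqrt r/J$. At least $K/2$ of its cells then have oscillation at most
$$
\chi\triangleq8\sqrt r/J\le1/4.
$$
Call these cells *hard*. Let $[p,q]\times[u,u+\delta]$ be the block.

*The instances.* Define
$$
\mathsf U_\circ(\eta)=\begin{cases}u-(p-\eta),&\eta\le p,\\ u,&p\le\eta\le q,\\ u+V(\eta)-V(q),&\eta\ge q.\end{cases}
$$
For each hard cell, with base $I_j=(v_j,v_{j+1})$, let
$$
\mathsf U_j(\eta)=\mathsf U_\circ(\eta)+\big(\delta/2-|\eta-v_j-\delta/2|\big)_+ .
$$
The graphs of these functions lie in $\mathcal W$. Applying Lemma 3 to $\eta\mapsto a(\eta,\mathsf U_j(\eta))$ gives an adversary that induces $\mathsf U_j$, and likewise for $\mathsf U_\circ$. Each $\mathsf U_j$ is $L$-Lipschitz with values in $[0,1]$, so A2 holds.

To check A4, note that outside $I_j$ the gap of $\mathsf U_j$ is at least $\delta/2+\operatorname{dist}(\eta,[p,q])/(2B)$. For $\gamma<\delta/2$, the set $\{\Gamma\le\gamma\}$ is an interval of length $2\gamma$. For $\gamma\ge\delta/2$, it lies in an interval of length $K\delta+4B\gamma$, and $K\delta\le32\delta^{1-d}\le64\gamma^{1-d}$. In either case, the number of intervals of length $\gamma/(8L)$ needed to cover it is at most
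$$
1+8L(64\gamma^{-d}+4B)\le C_z\gamma^{-d}.
$$

*Indistinguishability.* Fix a policy, and let $T_j$ count its plays in $I_j$. Under $\mathsf U_\circ$, some hard cell has $\mathbb E_\circ T_j\le2T/K$. With $n=\lfloor8T/K\rfloor\le T/2$, Markov's inequality gives $\Pr_\circ(T_j\le n)\ge3/4$.

Condition on the policy's random seed. Stop the transcript just before the $(n+1)$st acceptance bit from $I_j$, or after round $T$. The stopped transcript determines whether $T_j\le n$. Under $\mathsf U_\circ$ and $\mathsf U_j$, the feedback laws agree outside $I_j$ and have affinity at least $\cos\chi$ inside it.

Backward induction on the binary tree of transcripts shows that the two stopped laws have affinity at least $\cos^n\chi$. Their total variation distance is therefore at most
$$
\sqrt{1-\cos^{2n}\chi}\le\sqrt{n\chi^2}\le\sqrt{\frac{512\,rT}{KJ^2}}<\frac14,
$$
by (10). Averaging over the seed gives $\Pr_j(T_j\le T/2)\ge1/2$. Each play outside $I_j$ costs at least $\delta/2$ under $\mathsf U_j$. The regret is thus at least $T\delta/8\ge\omega T\varepsilon/512$, which proves the lower bound.

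### C. The Upper Bound

Given the $j$th activated threshold $v$, its successive acceptance bits are independent Bernoulli variables with mean $\alpha(v)$. By (2) and a union bound over $j,n\le T$, all intervals $\mathcal I$ contain the true acceptance probability, except with probability $2/T$. The exceptional event contributes at most $2$ to the regret. We work on its complement.

**Lemma 4.** *Let $\psi$ be a majorant. Suppose that $v$ has been played $n\geq1$ times, and put*
$$
b=2\sqrt{\lambda/n},\qquad \zeta=b+\min\{\theta(\alpha(v)),\ \pi/2-\theta(\alpha(v))\}.
$$
*Then $W_n(v)\le Cb\,\psi(\zeta^2)/\zeta$.*

*Proof.* All angles in $\theta(\mathcal I)$ lie within $b$ of $\theta(\alpha(v))$.

If $\zeta\ge3b$, their distances to $\{0,\pi/2\}$ lie in $[\zeta/3,\zeta]$. Since $d\alpha/d\theta=2\sqrt{\alpha(1-\alpha)}$, Lemma 2 bounds $|dF_v/d\theta|$ on these angles by $C\psi(\zeta^2)/\zeta$. Integrating proves the claim.

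If $\zeta<3b$, it suffices to show $W_n(v)\le C\psi(\zeta^2)$. When $\zeta\le\pi/4$, all of $\mathcal I$ is within $\min\{\zeta^2,1/2\}$ of one endpoint, and Lemma 2 applies. Otherwise, $W_n(v)\le1\le\psi(1/2)\le\psi(\zeta^2)$. ∎

Write $\varepsilon=\varepsilon_T$. The next lemma shows that a threshold can be unusually hard to evaluate only if it has a small value of
$$
G(v)\triangleq\min_{\iota\in\{0,1\}}|F_v(\iota)-\mathsf U^*|.
$$

**Lemma 5.** *If $W_n(v)\ge\Gamma(v)/2>0$, then*
$$
n\le\frac{C\lambda T}{\Gamma(v)^2}\left(\varepsilon^{d+2}+\frac{\varepsilon^3}{\Gamma(v)+G(v)}\right).\tag{11}
$$

*Proof.* By (3) for $r\ge1/T$, and by (4) for $r\le1/T$, the function
$$
\psi(r)=\varepsilon+\varepsilon(rT)^{1/3}+\varepsilon^{1+d/2}(rT)^{1/2}
$$
is a majorant. Since $\zeta^2T\ge1$, we have $\psi(\zeta^2)\le3\max\{X,Y\}$, where $X=\varepsilon(\zeta^2T)^{1/3}$ and $Y=\varepsilon^{1+d/2}\zeta\sqrt T$.

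Lemma 4 gives $\Gamma(v)\le Cb\psi(\zeta^2)/\zeta$, and Lemma 2 gives $G(v)\le\Gamma(v)+C\psi(\zeta^2)$. As $b\le\zeta$, it follows that $\Gamma(v)+G(v)\le C\psi(\zeta^2)$.

If $Y\ge X$, then $\Gamma(v)^2\le Cb^2T\varepsilon^{d+2}$. Otherwise,
$$
\Gamma(v)^2\big(\Gamma(v)+G(v)\big)\le Cb^2X^3/\zeta^2=Cb^2T\varepsilon^3.
$$
Substituting $b^2=4\lambda/n$ gives (11). ∎

We now use the zooming argument of [6]. Every active threshold satisfies $\mathsf U(v)\le\overline{\mathsf U}(v)\le\mathsf U(v)+\rho(v)$. After Step 1 the active balls cover $\Lambda$, because a new ball has radius one. By A2, the largest index is then at least $\mathsf U^*$. So $v$ is played only when $\Gamma(v)\le2\rho(v)$. This has two consequences.

First, $v$ is played at most $1+\log_2(2/\Gamma(v))$ times after the last $n$ with $W_n(v)\ge\Gamma(v)/2$, where we take $n=0$ if there is none.

Second, a play at most halves a radius, so $\rho(v)\ge\Gamma(v)/4$ at all times. Distinct active thresholds in $\Lambda_\gamma$ are therefore more than $\gamma/8$ apart in $\mathcal D$. By A4, there are at most $C_z\gamma^{-d}$ of them. By (8), for each $\iota$ their values $F_v(\iota)\in[0,1]$ are at least $\gamma/(16BL)$ apart. Comparison with the harmonic series gives
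$$
\sum_{\text{active }v\in\Lambda_\gamma}\frac1{\Gamma(v)+G(v)}\le\frac{C\ln(2/\gamma)}{\gamma}.
$$

Set $\gamma_0=\varepsilon\lambda^{2/3}$, which is at least $T^{-1/2}$ by (4). For $\gamma_0<\gamma\le1$, these bounds and (11) show that the regret incurred in $\Lambda_\gamma$ is at most
$$
CT\varepsilon\left[\lambda\Big(\frac\varepsilon\gamma\Big)^{d+1}+\lambda^2\Big(\frac\varepsilon\gamma\Big)^2\right]+C\lambda.
$$
Thresholds with gap at most $\gamma_0$ contribute at most $T\gamma_0$. Summing over dyadic $\gamma>\gamma_0$ gives total regret at most $CT\varepsilon\lambda^{2/3}+C\lambda^2$. Since $\lambda^2\le C\sqrt T\le CT\varepsilon$, Theorem 1 follows. ∎

## VI. Proof of Theorem 2

*Part (a).* Under A3, run Algorithm 1 unchanged. If instead the exchange rate is at most $\ell$, the response $\alpha=\alpha(v)$ satisfies
$$
c_v(\beta)\le c_v(\alpha)+\ell(\alpha-\beta)\qquad\text{for all }\beta\le\alpha,\tag{12}
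$$
since the adversary would otherwise strictly prefer $\beta$. In this case, intersect $\mathcal I$ in Step 3 with the closed set of $\alpha$ satisfying (12), whenever the intersection is nonempty. The true value is retained.

In both cases, $F_v$ is $C\ell$-Lipschitz on the confidence set. In the notation of Lemma 4, this set has diameter at most $4b\zeta$, so $W_n(v)\le C\ell b\zeta$. Lemma 4 with $\psi\equiv1$ also gives $W_n(v)\le Cb/\zeta$. Multiplying the two bounds yields $W_n(v)^2\le C\ell\lambda/n$.

We may therefore replace (11) by $n\le C\ell\lambda/\Gamma(v)^2$. For $\gamma_0\ge T^{-1/2}$, the argument of Section V-C bounds the regret by
$$
T\gamma_0+C\ell\lambda\gamma_0^{-(d+1)}+C\lambda^2.
$$
Taking $\gamma_0=(\ell\lambda/T)^{1/(d+2)}$ proves (a).

*Part (b).* Let $N=1$ and $A\ge2$. Give $w$ the density $1-1/A$ on $|w|\le1/2$ and $1/A$ on $1/2<|w|<1$. Then $\psi(r)=Ar$ is a majorant. By Lemma 2, $c_\eta$ and $F_\eta$ are $C_1A$-Lipschitz for a constant $C_1$ independent of $A$. Choose $A=\ell/(C_1+\eta_{\max})$, which is at least $2$ for $\ell\ge C$. Then A3 holds with constant $\ell$.

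We have $T\ge\ell\ge2A$ and $\phi(1/(2A))=1/2$. Taking $r=1/(2A)$ in (3) gives $\varepsilon_T\ge(A/(4T))^{1/(d+2)}$. Section V-B now gives the claimed regret against an adversary of the form (9).

It remains to bound that adversary's exchange rate. For $N=1$, the acceptance event $\{x\le1+w\}$ does not depend on $\eta$. Hence $0\le\partial_\eta h_\eta(p)\le\eta_{\max}p$, and the extended curve $c_v(\alpha)$ is $\eta_{\max}$-Lipschitz in $v$. Since $\ell\ge C_1A+\eta_{\max}$,
$$
\tau(m+\ell\delta,\alpha-\delta)\ge\tau(m,\alpha)+\delta\qquad(0\le\delta\le\alpha).
$$
It follows that if $(v,\beta)$ is feasible in (9) at $(m,\alpha)$, then $(v,(\beta-\delta)_+)$ is feasible at $(m+\ell\delta,\alpha-\delta)$. So $R$ falls by at most $\delta$ under this move, and $\tau+R$ does not decrease. ∎

## Appendix: Evaluating the Regret Formula

**Proof of Corollary 1.** Put $x=r^{1/k}\in[T^{-1/k},2^{-1/k}]$. Up to constants that depend on the noise, the two terms in (3) are
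$$
(x^{3-k}/T)^{1/3}\qquad\text{and}\qquad(x^{2-k}/T)^{1/(d+2)}.
$$

- For $k\le2$, both are nondecreasing in $x$. The right endpoint gives $\varepsilon_T\asymp T^{-1/(d+2)}$.
- For $k\ge3$, both are nonincreasing. The left endpoint gives $\varepsilon_T\asymp T^{-1/k}$.
- For $2<k<3$, the first increases and the second decreases. Both equal $T^{-1/\kappa}$ at $x=T^{-(1-d)/\kappa}\in[T^{-1/k},1]$, which is within a constant factor of the allowed range.

Theorem 1 completes the proof. ∎

**Example 1 (Vector noise).** For uniform noise on the ball, $w$ has density proportional to $(1-w^2)^{(N-1)/2}$. Thus $k=(N+1)/2$, which gives the table in Section IV. For any bounded admissible density, $\phi(r)$ is at least a constant times $r^{2/(N+1)}$. By (8), A3 then fails whenever $N\ge2$.

**Example 2 (Accumulated rounding).** Let $N=1$, and let the honest noise be the average of $k$ independent uniform errors on $[-1,1]$. Its density is proportional to $(1+w)^{k-1}$ near $-1$, so $\phi(r)\asymp r^{1/k}$. For $k\ge3$, the minimax regret is $\tilde\Theta(T^{1-1/k})$, even when $d=0$.

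**Example 3 (Smooth noise).** For the scalar density proportional to $\exp(-1/(1-w^2))$, we have $\Pr(1+w\le x)=O(e^{-1/(2x)})$. By (4), $\mathsf{Reg}^*_T=\Omega(T/\ln T)$.

**Example 4 (High dimension).** For any admissible noise, conditioning on $\|\mathbf n_h\|$ and using the spherical cap bound [12, Lemma 2.2] gives $\Pr(w\le-1/2)\le e^{-N/8}$. If $N\ge8\ln T$, then $\phi(1/T)\ge1/2$. The constants in Theorem 1 do not depend on $N$, so $\mathsf{Reg}^*_T\ge T/C$ for all $2\le T\le e^{N/8}$.
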